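# A Short Proof of the Feasibility Theorem for Edmonds–Giles Polyhedra

Claude

*Autonomous unpublished manuscript*

A short proof is given of Frank's feasibility theorem for Edmonds–Giles polyhedra. It covers intersecting and crossing submodular functions, real or infinite bounds, and the existence of an integral solution for integral data. The only result quoted is linear programming duality. The main observation is that, when the largest violation is minimized, the nodes of maximum dual potential already form an obstruction. A separate section recovers the polynomial bound for finding a solution, given a minimization oracle and a bound on the function, by a known method.

## 1. Introduction

The polyhedra of Edmonds and Giles [2] provide a common setting for circulations, polymatroid intersection and coverings of directed cuts. In [4] Frank determined when such a polyhedron is nonempty, first for intersecting and then for crossing submodular functions. His proof analyses an algorithm that augments along lexicographically shortest paths.

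The simplest later proof known to us has three stages.

1. For a function submodular on all pairs, one argues by induction, as for Hoffman's circulation theorem or the discrete separation theorem [3, 5].
2. An intersecting submodular function is replaced by its Dilworth truncation, which is shown to be submodular by uncrossing.
3. A crossing submodular function is reduced to an intersecting one by a second truncation, which needs another uncrossing argument.

For the last two stages see [3, 7] and [15, Chap. 49]. The recent proofs of Li and DeVos [11], for zero-sum jump systems, and of Yu, Zhang and Zhou [16], for fully submodular functions, are alternatives to the first stage only. Another route is that of [2], where a dual solution is uncrossed and its support is represented on a tree to obtain total unimodularity.

The purpose of this paper is to prove the theorem directly, without truncation, uncrossing procedures, augmenting paths or total unimodularity. We minimize the largest violation of a constraint and take an *arbitrary* optimal dual solution. The set of nodes that it covers most heavily splits into intersections of most violated sets. This is true for every set function, and we have not found it used for this purpose before. Submodularity is then needed only in the one-line Lemma 1. Section 3 treats intersecting functions, and Section 4 adds the few lines required for crossing functions.

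The other ingredients have precedents. Lemma 1 is standard, and intersections of tight sets are used throughout [3, 4]. Taking a level set of a dual potential is familiar from the max-flow min-cut theorem. Integrality is deduced from the real-valued theorem itself, one arrow at a time. An argument of this kind was used for multiflows by Nagamochi and Ibaraki [12] and by Debgupta, Skutella and Warode [1].

The proof is complete at the end of Section 4. Since [4] also shows that a solution can be found in polynomial time with an oracle, we prove this too, in Section 5. That section is a compact version of the push-relabel algorithm of Fujishige and Zhang [8] (see also Frank and Miklós [6]). No novelty is claimed for its method or its bound.

## 2. Preliminaries

Let $G=(V,E)$ be a directed graph on $n$ nodes, without loops or parallel arrows. Let $f:E\to\mathbb R\cup\{-\infty\}$ and $g:E\to\mathbb R\cup\{+\infty\}$ satisfy $f\le g$. A function is *integral* if its finite values are integers. For $y\in\mathbb R^V$ put $y(X)=\sum_{v\in X}y(v)$. Two subsets of $V$ are *co-disjoint* if their union is $V$.

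Write $\rho_x(X)$ and $\delta_x(X)$ for the sums of $x$ over the arrows entering and leaving $X$, and let $\lambda_x=\rho_x-\delta_x$. For $x\in\mathbb R^E$ the function $\lambda_x$ is additive on disjoint sets, so we regard it as a vector in $\mathbb R^V$ with $\lambda_x(V)=0$.

Let $\mathscr B$ be a family of nonempty subsets of $V$ and let $b:\mathscr B\to\mathbb R$. We study the system

$$\lambda_x(B)\le b(B)\quad(B\in\mathscr B),\qquad f\le x\le g. \tag{1}$$

The pair $(b,\mathscr B)$ is *intersecting submodular* if

$$X\cap Y,\ X\cup Y\in\mathscr B\quad\text{and}\quad b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y) \tag{2}$$

for all $X,Y\in\mathscr B$ with $X\cap Y\ne\varnothing$. It is *crossing submodular* if this is required only when, in addition, $X\cup Y\ne V$.

**Lemma 1.** *Let $y\in\mathbb R^V$ and $t\in\mathbb R$ satisfy $y(B)\le b(B)+t$ for all $B\in\mathscr B$, and call $B$ tight if equality holds. If $X,Y$ are tight and satisfy* (2), *then $X\cap Y$ and $X\cup Y$ are tight.*

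*Proof.* The slack $\varepsilon(B)=b(B)+t-y(B)$ is nonnegative, and $\varepsilon(X\cap Y)+\varepsilon(X\cup Y)\le\varepsilon(X)+\varepsilon(Y)=0$. ∎

We use linear programming duality in the following form [14, Chap. 7]. If a linear function $cz$ is bounded below on a nonempty polyhedron $\{z: a_iz\le\gamma_i,\ i=1,\dots,N\}$, then it attains its minimum at some point $z$. Moreover, $c+\sum w_ia_i=0$ for some multipliers $w_i\ge0$ that are positive only where $a_iz=\gamma_i$.

## 3. Intersecting Submodular Functions

**Theorem 1** (Frank [4]). *Let $(b,\mathscr B)$ be intersecting submodular. Then* (1) *is solvable if and only if all pairwise disjoint $B_1,\dots,B_k\in\mathscr B$ satisfy*

$$\rho_f\Big(\bigcup B_i\Big)-\delta_g\Big(\bigcup B_i\Big)\le\sum b(B_i). \tag{3}$$

*In that case, if $b,f,g$ are integral, the solution can be chosen integral.*

The normalization $V\in\mathscr B$, $b(V)=0$ made in [4] is not needed.

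*Proof. Necessity.* If $x$ solves (1) and $S=\bigcup B_i$, then

$$\rho_f(S)-\delta_g(S)\le\lambda_x(S)=\sum\lambda_x(B_i)\le\sum b(B_i).$$

*Sufficiency.* Suppose that (1) has no solution, and consider the linear program

$$\text{minimize } t\quad\text{subject to}\quad\lambda_x(B)\le b(B)+t\quad(B\in\mathscr B),\qquad f\le x\le g. \tag{4}$$

It is feasible, and $t>0$ at every feasible point. Fix an optimal pair $(x,t)$, and call $B\in\mathscr B$ tight if $\lambda_x(B)=b(B)+t$. The next lemma makes no use of submodularity.

**Lemma 2.** *There is a nonempty set $S$ with $\lambda_x(S)=\rho_f(S)-\delta_g(S)$ that can be partitioned into nonempty sets $B_1,\dots,B_k$, each an intersection of one or more tight sets.*

*Proof.* Let $w(B)$, $\alpha(e)$, $\beta(e)$ be the dual multipliers of the set constraints, the lower bounds and the upper bounds in (4). An infinite bound gets multiplier $0$. Put $\pi(v)=\sum_{B\ni v}w(B)$. The dual equations for the variables $t$ and $x(uv)$ are

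$$\sum w(B)=1,\qquad \pi(v)-\pi(u)=\alpha(uv)-\beta(uv).$$

Let $S$ be the set of nodes at which $\pi$ is maximum. An arrow $e$ entering $S$ has $\alpha(e)>0$, so $x(e)=f(e)$. An arrow $e$ leaving $S$ has $\beta(e)>0$, so $x(e)=g(e)$. Hence $\lambda_x(S)=\rho_f(S)-\delta_g(S)$.

For $u\in S$ let $B(u)$ be the intersection of the sets $B\ni u$ with $w(B)>0$. These sets are tight, and there is at least one since $\max\pi>0$. A node $v\in B(u)$ lies in all of them. It lies in no other set of positive weight, because $\pi(v)\le\pi(u)$. Thus $v\in S$ and $B(v)=B(u)$, so the distinct sets $B(u)$ partition $S$. ∎

By Lemma 1 each $B_i$ is itself tight. Therefore

$$\rho_f(S)-\delta_g(S)=\sum\lambda_x(B_i)=\sum\big(b(B_i)+t\big)>\sum b(B_i),$$

and (3) fails.

*Integrality.* Let $b,f,g$ be integral, let $x$ solve (1), and choose an arrow $e$. If both bounds on $e$ are replaced by a number $\tau$, each inequality (3) takes the form $\sigma\tau\le\gamma$ with $\sigma\in\{0,1,-1\}$ and $\gamma\in\mathbb Z\cup\{+\infty\}$. By necessity these inequalities hold for $\tau=x(e)$. Hence they also hold for $\tau=\lfloor x(e)\rfloor$, which lies between $f(e)$ and $g(e)$. By sufficiency the system remains solvable with $e$ fixed at this integer. Repeating this for each arrow gives an integral solution. ∎

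## 4. Crossing Submodular Functions

**Theorem 1′** (Frank [4]). *Let $(b,\mathscr B)$ be crossing submodular. Then* (1) *is solvable if and only if*

$$\rho_f\Big(\bigcup B_i\Big)-\delta_g\Big(\bigcup B_i\Big)\le\sum_{i,j} b(B_{ij}) \tag{5}$$

*whenever $B_1,\dots,B_k$ are disjoint nonempty sets and, for each $i$, $B_i=\bigcap_j B_{ij}$ with pairwise co-disjoint $B_{i1},\dots,B_{ik_i}\in\mathscr B$. In that case, if $b,f,g$ are integral, the solution can be chosen integral.*

*Proof.* For such sets, $V-B_i$ is the disjoint union of the sets $V-B_{ij}$. Hence

$$y\Big(\bigcup B_i\Big)=\sum_{i,j}y(B_{ij})\qquad\text{whenever } y(V)=0. \tag{6}$$

Taking $y=\lambda_x$ for a solution $x$ gives necessity.

If (1) has no solution, apply Lemma 2 and write each $B_i$ as the intersection of a smallest nonempty family of tight sets $B_{ij}$. Any two of these are co-disjoint, since otherwise Lemma 1 would let us replace them by their intersection. By (6),

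$$\rho_f(S)-\delta_g(S)=\lambda_x(S)=\sum\big(b(B_{ij})+t\big)>\sum b(B_{ij}),$$

so (5) fails. The integrality argument of Section 3 applies word for word, with (5) in place of (3). ∎

## 5. Finding a Feasible Vector

A *$u\bar v$-set* is a set containing $u$ but not $v$. As in [4], we assume the following oracle.

**(A)** Given $z\in\mathbb R^V$ and distinct nodes $u,v$, return a $u\bar v$-set $B\in\mathscr B$ minimizing $b(B)-z(B)$, together with the minimum, or report that $\mathscr B$ has no $u\bar v$-set.

An addition, subtraction or comparison of real numbers counts as one operation. The algorithm of [4] makes $O(n^5)$ oracle calls.

**Theorem 2.** *Let $(b,\mathscr B)$ be crossing submodular with $V\notin\mathscr B$, and suppose that oracle* (A) *and an integer $M\ge0$ with $|b|\le M$ are given. With $O(n^3)$ oracle calls and $O(n^4)$ other operations one can find either sets violating* (5) *or a solution of* (1). *The solution is integral if $b,f,g$ are.*

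This includes the intersecting case with $b(V)=0$. Indeed, deleting $V$ leaves a crossing submodular function. Sets violating (5) then violate (3), because (2) gives $B_i\in\mathscr B$ and $b(B_i)\le\sum_jb(B_{ij})$.

*Proof.* Assume first that we know a vector $y$ with

$$y(V)=0,\qquad y(B)\le b(B)\quad(B\in\mathscr B). \tag{7}$$

Tightness now refers to $y$, with $t=0$. Start with any $x$ between $f$ and $g$, integral if they are. The *excess* is the vector $\mu=\lambda_x-y$, so $\mu(V)=0$. For $u\ne v$ let

$$c(u,v)=(g-x)(uv)+(x-f)(vu)+\min\{b(B)-y(B): B\in\mathscr B\text{ a }u\bar v\text{-set}\}.$$

Here a missing arrow contributes $0$ and an empty minimum is $+\infty$.

To *push* an amount $\Delta\le c(u,v)$ from $u$ to $v$, split it greedily into nonnegative parts $\Delta_1,\Delta_2,\Delta_3$ bounded by the three terms. Raise $x(uv)$ by $\Delta_1$, lower $x(vu)$ by $\Delta_2$, and move $\Delta_3$ from $y(v)$ to $y(u)$. This preserves (7) and $f\le x\le g$, moves excess $\Delta$ from $u$ to $v$, and lowers $c(u,v)$ by $\Delta$.

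Let $V=\{0,\dots,n-1\}$. Each node $v$ has a counter $\kappa(v)$, initially $0$. Its *level* is $d(v)=\lfloor\kappa(v)/n\rfloor$, and we put $\theta(v)=n(d(v)+1)+v$. Note that $\theta(v)>\kappa(v)$. The counter combines the levels of Goldberg and Tarjan [9] with the lexicographic rule of Schönsleben [13] and of Lawler and Martel [10]. Repeat the following step until $\mu=0$ or some node reaches level $n$.

> Choose a node $u$ of highest level among those with positive excess, breaking ties by least index. If some $v$ has $\theta(v)=\kappa(u)$ and $c(u,v)>0$, push $\min(\mu(u),c(u,v))$ from $u$ to $v$. Otherwise increase $\kappa(u)$ by $1$.

The only candidate for $v$ is $\kappa(u)\bmod n$, so a step takes at most one oracle call and $O(n)$ other operations. Every push goes down exactly one level. A nonnegative excess never becomes negative, so nodes of negative excess stay on level $0$.

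**Lemma 3.** *Throughout the algorithm, $\theta(q)<\kappa(p)$ implies $c(p,q)=0$.*

*Proof.* This holds initially, and the rule for increasing a counter preserves it. Consider a push from $u$ to $v$, and let $\theta(q)<\kappa(p)$. Since $\theta(u)>\kappa(u)=\theta(v)>\kappa(v)$, we have $\{p,q\}\ne\{u,v\}$. So the first two terms of $c(p,q)$ remain $0$, and it suffices to find a $p\bar q$-set that stays tight.

Let $T$ be a $p\bar q$-set tight before the push. We may assume $\Delta_3>0$, so that before the push every tight set containing $u$ contains $v$. Then $T$ stays tight unless it is a $v\bar u$-set. Suppose that it is one.

*Case 1: $\theta(v)<\kappa(p)$.* There is a tight $p\bar v$-set $T'$. Both $T$ and $T'$ contain $p$ and miss $u$. By Lemma 1, $T\cap T'$ is a tight $p\bar q$-set. It contains neither $u$ nor $v$, so it stays tight.

*Case 2: $\theta(v)\ge\kappa(p)$.* Now $\theta(q)<\kappa(u)$, so there is a tight $u\bar q$-set $T'$. Both $T$ and $T'$ contain $v$ and miss $q$. By Lemma 1, $T\cup T'$ is a tight $p\bar q$-set. It contains both $u$ and $v$, so it stays tight. ∎

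*The number of steps.* Counters increase at most $n^3$ times, and levels at most $n^2$ times. A push that leaves $\mu(u)>0$ makes $c(u,v)=0$ and is followed at once by an increase of $\kappa(u)$. After a push that makes $\mu(u)=0$, no node above $u$ has positive excess, so $u$ receives nothing until some level changes. Hence there are at most $n(n^2+1)$ pushes of this second kind, and $O(n^3)$ steps in all.

*The outcome.* If $\mu=0$, then $x$ solves (1). Otherwise a node of positive excess is on level $n$ and a node of negative excess is on level $0$. Some level between them is empty. The set $S$ of nodes above it satisfies $\varnothing\ne S\ne V$ and $\mu(S)>0$.

For $p\in S$ and $q\notin S$ we have $\theta(q)<n(d(q)+2)\le\kappa(p)$, so $c(p,q)=0$. Thus $\lambda_x(S)=\rho_f(S)-\delta_g(S)$, and the oracle supplies a tight $p\bar q$-set for each such pair. For each fixed $q$, repeatedly replace two of these sets that meet by their union. By Lemma 1 this gives disjoint tight sets that cover $S$ and miss $q$. Let $T_q(p)$ be the one containing $p$.

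The distinct sets $\bigcap_{q\notin S}T_q(p)$, for $p\in S$, form a partition $B_1,\dots,B_k$ of $S$. In each of these intersections, replace two terms that are not co-disjoint by their intersection as long as possible. The resulting sets $B_{ij}$ are tight, and (6) gives

$$\sum b(B_{ij})=y(S)<\lambda_x(S)=\rho_f(S)-\delta_g(S).$$

This violation of (5) is found with at most $n^2$ further calls and $O(n^4)$ operations.

*The starting vector.* We obtain $y$ by a preliminary run, following the two-step approach of [4]. Fix $r\in V$, let $U=V-r$, and let $U'$ be a disjoint copy of $U$. On $V\cup U'$ take the arrows $v'v$ for $v\in U$, with bounds $-\infty$ and $+\infty$. Represent $B\in\mathscr B$ by $B$ if $r\notin B$, and by $(V-B)'$ if $r\in B$, in both cases with value $b(B)$. Two representatives that meet come from sets to which (2) applies, so the new function is intersecting submodular. For this function, (7) is satisfied by the vector equal to $-M$ on $U\cup U'$ and to $2(n-1)M$ at $r$.

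An oracle call for the new function reduces to at most one call of (A), possibly with the extra requirement that $r$ be in, or out of, the set. This is enforced by raising, or lowering, $z(r)$ by $2M+\sum|z(v)|+1$. If the set returned still fails the requirement, no admissible set exists.

Run the algorithm on the new system. If it returns a solution $x^*$, then $y(v)=x^*(v'v)$ for $v\in U$, together with $y(r)=-y(U)$, satisfies (7).

Otherwise it returns a violation. No two representatives are co-disjoint, so the violation consists of disjoint representatives. As the bounds are infinite, their union has the form $X\cup X'$, and their values have negative sum. Thus $X\subseteq U$ is partitioned both into members $A_i$ of $\mathscr B$ and into complements of members $C_j$ of $\mathscr B$, with $\sum b(A_i)+\sum b(C_j)<0$. The sets $A_i$ and $\bigcap C_j=V-X$ partition $V$ and violate (5).

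Finally, if $b,f,g$ are integral, all vectors in both runs are integral. ∎
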